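# Minimax Rates for the Length of Non-Crossing Prediction Intervals in Nonparametric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much longer a prediction interval with finite-sample coverage must be than the equal-tailed oracle interval, when the conditional quantiles are $\beta$-Hölder functions of $d$ covariates. Tang, Shen, Lin and Huang (2022) stated the bound $n^{-\beta/(\beta+d)}(\log n)^4$ for this difference. Under a standard regularity condition on the design and the conditional distribution, we construct a non-crossing conformal interval with the polynomially faster rate
$$n^{-\min\{5\beta/(5\beta+3d),\ 3\beta/(2\beta+2d)\}},$$
and we prove a matching lower bound for all valid procedures. Without that condition, we show that the minimax rate is $n^{-\min\{\beta/(\beta+d),\,1/2\}}$ and attain it with prefactor $d^\beta$. This sharpens the earlier bound for $\beta\le d$ and disproves it for $\beta>d$. The upper bounds have no logarithmic factor, except for one at $d=5\beta$ and at $d=\beta$, respectively.

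*Keywords:* Conformal prediction; Interval length; Minimax lower bound; Non-crossing quantiles; Quantile regression.

## 1 Introduction

A prediction interval with guaranteed coverage is useful only if it is also short. Conformal prediction (Vovk et al., 2005) supplies the guarantee for any data distribution. Conformalized quantile regression (Romano et al., 2019) applies it to two fitted quantile curves, so the natural benchmark for its length is the oracle interval between the true curves.

Sesia and Candès (2020) proved convergence to this oracle. Tang et al. (2022) fitted the curves by penalized ReLU networks and measured accuracy by $\Delta$, the expected $L^2$ norm of the length minus that of the oracle length. Their theory culminates in their Theorem 4.3, which states that, for large $n$,
$$\Delta\le c\,(\lfloor\beta\rfloor+1)^8d^{2(\lfloor\beta\rfloor+1)}(\log n)^4\,n^{-\beta/(\beta+d)}. \tag{1}$$
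Their proof bounds the squared errors of the curves at this rate and then uses the same bound for the unsquared errors. We do not rely on (1).

Later work controls the absolute deviation of the length, which is an upper bound for $\Delta$. Yao et al. (2025) treated linear models. Isaev et al. (2026) bounded the deviation by the error of the fitted quantiles plus a calibration term. For Hölder quantiles and ReLU networks (Madrid Padilla et al., 2022), this gives $n^{-\beta/(2\beta+d)}$ up to logarithms. Such arguments cannot go below the rate of quantile estimation.

Das et al. (2026) expanded the expected length of split conformal intervals when the errors are independent of the covariates, and showed that the first-order term vanishes under symmetry. Under heteroscedasticity it generally does not vanish, and it is the main obstacle here. Other benchmarks include minimum-volume intervals (Le Bars and Humbert, 2025) and highest-density sets (Lei and Wasserman, 2014; Ohn, 2026). To our knowledge, the minimax rate of $\Delta$ has not been determined.

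Our contributions are as follows.

- We add a multiscale gradient step to quantile regression before calibration. Under Condition (C5) below, the resulting interval improves (1) by a power of $n$ for every $\beta$ and $d$.
- We prove that no valid procedure has a better exponent, even if it is randomized or returns sets that are not intervals.
- Without (C5), and for $\beta<d$, we prove $\Delta\le Cd^\beta n^{-\beta/(\beta+d)}$ for a second interval. This removes the logarithms in (1), lowers its prefactor and drops one of its assumptions. The rate is optimal.
- For $\beta>d$, we show that the minimax rate under the assumptions of (1) is $n^{-1/2}$, so no valid procedure satisfies (1).

## 2 Length-corrected nonparametric quantile regression

Let $Z=(X,Y)\in[0,1]^d\times\mathbb R$ have law $P$. Let $\nu$ be the law of $X$, let $F(\cdot\mid x)$ be the conditional distribution function of $Y$, and put $f_\tau(x)=\inf\{y:F(y\mid x)\ge\tau\}$. Fix $\alpha\in(0,1/2)$, set $\tau_1=\alpha/2$ and $\tau_2=1-\alpha/2$, and abbreviate $f_k=f_{\tau_k}$. The oracle interval $[f_1,f_2]$ has length $L=f_2-f_1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $\sigma_k=(-1)^k$.

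Let $s$ be the largest integer strictly below $\beta$, which is the meaning of $\lfloor\beta\rfloor$ in (1). The Hölder ball $\mathcal H^\beta(B_0)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $s$ are bounded by $B_0$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B_0$ in the Euclidean norm.

Let $\mathcal R_j$ be the partition of $[0,1]^d$ into dyadic cubes $R$ of side $2^{-j}$, with centers $x_R$. Define
$$\delta_j=2^{-j\beta},\qquad N_j=n2^{-jd},\qquad J=\Big\lfloor\frac{3\log_2n}{5\beta+3d}\Big\rfloor,\qquad K=\Big\lfloor\frac{\log_2n}{\beta+d}\Big\rfloor,$$
with the usual floor function, and put $N=N_J$. Then $J\le K$ and
$$N\asymp n^{5\beta/(5\beta+3d)},\qquad \delta_J\asymp N^{-3/5},\qquad \delta_K\asymp N_K^{-1}\asymp n^{-\beta/(\beta+d)}. \tag{2}$$
With $m=\lfloor n/4\rfloor$, take three disjoint parts of the sample: $\mathcal I_1$ with $m$ observations, $\mathcal I_2$ with $m$ pairs $(Z_i,Z_i')$, and $\mathcal I_3$ with $m$ observations.

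### 2.1 The pilot estimator

We begin with an undersmoothed version of the local polynomial estimator of Chaudhuri (1991). Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$. On $R\in\mathcal R_J$, let $\psi(x)$ be the vector of monomials of degree at most $s$ in $2^J(x-x_R)$. Set $\tilde f_k=\psi^\top\tilde\vartheta$ on $R$, where $\tilde\vartheta$ is a measurable choice from
$$\mathop{\arg\min}_{|\vartheta|_\infty\le B_0+1}\ \sum_{i\in\mathcal I_1:\,X_i\in R}\rho_{\tau_k}\{Y_i-\psi(X_i)^\top\vartheta\}.$$
Put $\tilde L=\tilde f_2-\tilde f_1$.

### 2.2 A multiscale gradient step

Let $p_k(x)$ be the conditional density at $f_k(x)$, and put $\bar p=\int(p_1+p_2)\,d\nu$ and $\bar L=\int L\,d\nu$. Lemma A.2 shows that the gradient of the calibrated length, with respect to an outward move of the $k$th curve, is a positive multiple of
$$g_k=\bar pL-2\bar Lp_k .$$
We estimate $g_k$ at each resolution from $J$ to $K$ and step against it.

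Let $V_j$ be the space of functions that are polynomials of degree at most $2s$ on each cube of $\mathcal R_j$. In $L^2$ of Lebesgue measure, let the vector $\phi_J$ list an orthonormal basis of $V_J$. For $j>J$, let $\phi_j$ list one of $V_j\ominus V_{j-1}$. By scaling, $|\phi_j(x)|^2\le C2^{jd}$. The bandwidths and step sizes are
$$b_j=\max\{(\delta_j/N_j)^{1/4},\,N^{-1/2}\},\qquad \eta_j=\delta_j/b_j .$$
For $z=(x,y)$ and $z'=(x',y')$, define
$$D_{kj}(z)=\frac{1\{|y-\tilde f_k(x)|\le b_j\}}{2b_j},\qquad G_{kj}(z,z')=\{D_{1j}(z')+D_{2j}(z')\}\tilde L(x)-2\tilde L(x')D_{kj}(z),$$
$$\hat\theta_{kj}=\frac1m\sum_{i\in\mathcal I_2}\phi_j(X_i)G_{kj}(Z_i,Z_i'),\qquad u_k=\sum_{j=J}^K\eta_j\,\phi_j^\top\hat\theta_{kj}.$$
The corrected curve $\hat f_k$ is $\tilde f_k-\sigma_ku_k$, truncated to $[-B_0-1,B_0+1]$.

**Remark 2.1.** The step does not estimate the bias of the pilot. Bias at resolution $j$ adds length only if $g_k$ has a component at that resolution, and the step uses that same component to remove length. Adjusting a conformal procedure to reduce length is an existing idea (Kiyani et al., 2024; Xie et al., 2024). Undersmoothing with sample splitting is familiar from functional estimation (Newey and Robins, 2018). The new element is the resolution-dependent step and its analysis.

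## 3 Non-crossing prediction intervals

### 3.1 Conformal calibration

We calibrate with the score of Romano et al. (2019).

**Algorithm** (gradient-corrected interval $\hat C_{\rm g}$).

**Input:** the sample and $\alpha,\beta,B_0$.

1. Compute $\tilde f_1,\tilde f_2$ from $\mathcal I_1$, and then $\hat f_1,\hat f_2$ from $\mathcal I_2$.
2. For $i\in\mathcal I_3$, compute the score $\max\{\hat f_1(X_i)-Y_i,\ Y_i-\hat f_2(X_i)\}$.
3. Let $Q$ be the $\lceil(m+1)(1-\alpha)\rceil$-th smallest score, with $Q=\infty$ if this rank exceeds $m$.

**Output:** $\hat C_{\rm g}(x)=[\hat f_1(x)-Q,\ \hat f_2(x)+Q]$. Where the endpoints cross, both are replaced by their midpoint.

### 3.2 An interval that needs no density

The assumptions behind (1) allow $Y$ to have atoms, so the gradient may not exist. For this case we minimize length under a penalized coverage constraint, in the spirit of Scott and Nowak (2006). Our penalty depends on the amount of data just outside the band at each scale.

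Let $\mathcal A$ be the set of pairs $a=(a_1,a_2)$ of functions in $\mathcal H^\beta(3B_0)$ with $a_1\le a_2$. Following Kolmogorov and Tikhomirov (1959), the level-$j$ code of $a$ is the list
$$\big\lfloor2^{j(\beta-|\mathbf i|)}\partial^{\mathbf i}a_k(x_R)\big\rfloor,\qquad k=1,2,\quad |\mathbf i|\le s,\quad R\in\mathcal R_j .$$
Write $a\sim_ja'$ if the codes agree at levels $0,\dots,j$.

**Lemma 3.1.** *There is $C_0=C_0(\beta,B_0)\ge1$ such that, with $\epsilon_j=C_0d^\beta\delta_j$ and $H_j=C_0d^\beta2^{jd}$, the relation $\sim_j$ has at most $e^{H_j}$ classes, and $a\sim_ja'$ implies $\max_k\|a_k-a_k'\|_\infty\le\epsilon_j$.*

Define the nested bands
$$\mathcal B_j(a)=\Big\{(x,y):\inf_{a'\sim_ja}a_1'(x)\le y\le\sup_{a'\sim_ja}a_2'(x)\Big\},\qquad \mathcal B_{-1}(a)=[0,1]^d\times\mathbb R,$$
and the shells $O_j(a)=\mathcal B_{j-1}(a)\setminus\mathcal B_j(a)$. Let $L_a(x)$ be the width of $\mathcal B_K(a)$ at $x$. Let $P_n$ and $\|\cdot\|_n$ be the empirical measure and empirical $L^2$ norm of the full sample. With $\mu_j=H_j/n$, put
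$$M(a)=\frac2{\sqrt n}+\sum_{j=0}^K\Big(\sqrt{P_nO_j(a)}+\sqrt{2\mu_j}\Big)^2,\qquad M_0=\frac2{\sqrt n}+2\sum_{j=0}^K\mu_j .$$

The *envelope interval* $\hat C_{\rm e}$ is defined as follows. If the deterministic number $M_0$ exceeds $\alpha/2$, return $[\min_iY_i,\max_iY_i]$. Otherwise solve the linear program
$$\text{minimize }\sum_a\pi(a)\|L_a\|_n\quad\text{subject to}\quad\sum_a\pi(a)M(a)\le\alpha \tag{3}$$
over probability vectors $\pi$ on the classes of $\sim_K$. Draw $\hat a$ from the solution and return the section of $\mathcal B_K(\hat a)$ at $x$. If (3) is infeasible, return $\mathbb R$.

## 4 Theoretical properties

A procedure is a jointly measurable set $\hat C(x)\subseteq\mathbb R$ that depends on the sample and possibly on independent randomness. It is *valid* on a class of distributions if $\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\}\ge1-\alpha$ for each member of the class. Its *accuracy* is measured by
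$$\Delta_P(\hat C)=\mathbb E\big\|\,|\hat C(\cdot)|\,\big\|-\|L\|,$$
where $|\hat C(x)|$ is Lebesgue measure. For non-crossing intervals this is the criterion of Tang et al. (2022). If the endpoints cross, their criterion is at least as large, so our lower bounds apply to it.

We use the following conditions.

- **(C1)** The observations and the test point are i.i.d.
- **(C2)** $\nu$ is an absolutely continuous distribution on $[0,1]^d$.
- **(C3)** $f_\tau\in\mathcal H^\beta(B_0)$ for every $\tau\in(0,1)$.
- **(C4)** There are $\gamma,\kappa_\tau>0$ with $|F(f_\tau(x)+t\mid x)-F(f_\tau(x)\mid x)|\ge\kappa_\tau|t|$ for $|t|\le\gamma$, all $\tau$ and $\nu$-almost all $x$.
- **(C5)** The density of $\nu$ takes values in $[1/A,A]$. There are functions $p_1,p_2$ with values in $[1/A,A]$ such that, for all $x$ and $t$,
$$|F(f_k(x)+t\mid x)-\tau_k-p_k(x)t|\le At^2,\qquad k=1,2. \tag{4}$$

Conditions (C1)–(C4) are those of Tang et al. (2022). We read (C3) with one $B_0$ for all $\tau$, so that $|Y|\le B_0$ almost surely. Our upper bounds do not use (C4). Every distribution in our lower bounds satisfies it with $\gamma=1$ and $\kappa_\tau=c\min(\tau,1-\tau)$.

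Inequality (4) holds if the conditional density is bounded above and below, and Lipschitz in $y$, on fixed neighborhoods of the two quantiles. Condition (C5) adds no smoothness assumption in $x$.

Let $\mathcal P_0$ be the class defined by (C2) and (C3), and let $\mathcal P_1$ be its subclass satisfying (C5). Define
$$r_n=\begin{cases}n^{-5\beta/(5\beta+3d)},&d\le5\beta,\\ n^{-3\beta/(2\beta+2d)},&d>5\beta,\end{cases}\qquad\quad \bar r_n=\begin{cases}n^{-1/2},&d\le\beta,\\ n^{-\beta/(\beta+d)},&d>\beta.\end{cases}$$
Condition (C1) is assumed throughout.

**Theorem 4.1** (Validity). *For $n\ge2/\alpha$, both $\hat C_{\rm g}$ and $\hat C_{\rm e}$ are valid for all distributions on $[0,1]^d\times\mathbb R$.*

The next two theorems are our main result.

**Theorem 4.2** (Upper bound). *There are $C$ and $n_0$, depending only on $(\alpha,\beta,d,B_0,A)$, such that for $n\ge n_0$,*
$$\sup_{P\in\mathcal P_1}\Delta_P(\hat C_{\rm g})\le C\,r_n(\log n)^{1\{d=5\beta\}} .$$
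*Moreover, the expected squared $L^2(\nu)$ distance between the endpoints of $\hat C_{\rm g}$ and $(f_1,f_2)$ is at most $Cn^{-2\beta/(5\beta+3d)}$.*

**Theorem 4.3** (Lower bound). *There is $A_0=A_0(\alpha,B_0)$ such that the following holds for $A\ge A_0$. For some $c>0$ and all large $n$, every procedure valid on $\mathcal P_1$ satisfies $\sup_{P\in\mathcal P_1}\Delta_P(\hat C)\ge c\,r_n$.*

Both exponents in $r_n$ exceed $\beta/(\beta+d)$. For example, when $\beta=d$, the exponent is $1/3$ for bounds based on quantile estimation error, $1/2$ in (1), and $5/8$ in Theorem 4.2. The second claim of Theorem 4.2 shows that the interval still converges to the oracle interval.

We next remove (C5).

**Theorem 4.4** (The rate without a density).

*(i) There is $C=C(\alpha,\beta,B_0)$ such that, for all $d$ and all $n\ge2/\alpha$,*
$$\sup_{P\in\mathcal P_0}\Delta_P(\hat C_{\rm e})\le C\,d^\beta\,\bar r_n(\log n)^{1\{d=\beta\}} .$$

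*(ii) For some $c=c(\alpha,\beta,d,B_0)>0$ and all large $n$, every procedure valid on $\mathcal P_0$ satisfies $\sup_{P\in\mathcal P_0}\Delta_P(\hat C)\ge c\,\bar r_n$.*

The exponent $\beta/(\beta+d)$ is the one known from boundary estimation (Korostelev and Tsybakov, 1993). Part (ii) is proved with a uniform design. Hence some condition such as (4) is necessary for any improvement of the exponent in (1).

**Corollary 4.5.** *There is a fixed $P$ satisfying (C2)–(C4) such that, for every $\varepsilon>0$ and all large $n$, every procedure valid on $\mathcal P_0$ has $\Delta_P(\hat C)\ge c_\varepsilon n^{-1/2-\varepsilon}$. In particular, (1) fails for $\beta>d$, even if its constant and sample-size threshold may depend on $P$.*

## 5 Concluding remarks

We have found the minimax rate of $\Delta$ with and without (C5), up to one logarithm at $d=5\beta$ and $d=\beta$, respectively. The upper bounds concern new procedures, not the penalized network estimator of Tang et al. (2022), and both procedures use $\beta$ and $B_0$. The interval $\hat C_{\rm g}$ needs only convex optimization and averaging, but we have not tracked how its constant depends on $d$. The interval $\hat C_{\rm e}$ is randomized and requires an exponentially large linear program. Adaptation to $\beta$, and Theorem 4.2 for arbitrary designs, remain open.

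## Appendix: Proofs

### A.1 Validity

**Proof of Lemma 3.1.** Suppose that $a$ and $a'$ have the same level-$j$ code. Then $|\partial^{\mathbf i}(a_k-a_k')(x_R)|\le2^{-j(\beta-|\mathbf i|)}$ for $|\mathbf i|\le s$. Apply Taylor's formula on $R$, using $\sum_{|\mathbf l|=l}1/\mathbf l!=d^l/l!$ and $|x-x_R|\le\sqrt d\,2^{-j}$. This gives
$$\|\partial^{\mathbf i}(a_k-a_k')\|_\infty\le Cd^\beta2^{-j(\beta-|\mathbf i|)},\qquad C=C(\beta,B_0).$$
The case $\mathbf i=0$ is the distance bound.

The same inequality shows that, given the level-$j$ code, each entry of the next code has at most $Cd^\beta$ possible values. Each entry at level $0$ has at most $6B_0+2$ values. There are at most $2(d+1)^s2^{ld}$ entries at level $l$. The logarithm of the number of classes is therefore at most $Cd^s\log(2d)\sum_{l\le j}2^{ld}$. This is at most $C_0d^\beta2^{jd}$ because $s<\beta$. ∎

**Proof of Theorem 4.1.** Given $\mathcal I_1$ and $\mathcal I_2$, the calibration scores and the test score are exchangeable. So the test score is at most $Q$ with probability at least $1-\alpha$. The midpoint rule only enlarges the set. This proves the claim for $\hat C_{\rm g}$.

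The sample range has coverage at least $1-2/(n+1)$, so for $\hat C_{\rm e}$ we may assume $M_0\le\alpha/2$. For a fixed set $O$,
$$\mathbb P\big(\sqrt{PO}-\sqrt{P_nO}>t\big)\le e^{-nt^2}.$$
This inequality of Okamoto (1959) follows from Chernoff's bound, since Kullback–Leibler divergence dominates squared Hellinger distance. Put
$$T_j=\max_a\Big(\sqrt{PO_j(a)}-\sqrt{P_nO_j(a)}-\sqrt{2\mu_j}\Big)_+ .$$
A union bound gives $\mathbb P(T_j>t)\le e^{-H_j-nt^2}$. As $H_j\ge2^j$, we get $\sum_j\mathbb ET_j\le n^{-1/2}$.

If $0\le p\le1$ and $\sqrt p\le v+T$ with $v,T\ge0$, then $p\le v^2+2T$. The shells partition the complement of $\mathcal B_K(a)$. Hence, for all $a$,
$$P\{\mathcal B_K(a)^c\}\le M(a)-2n^{-1/2}+2\sum_jT_j .$$
Given the sample, the miscoverage probability is thus at most $\alpha-2n^{-1/2}+2\sum_jT_j$. This also holds when (3) is infeasible, because $\alpha\ge2n^{-1/2}$. Take expectations. ∎

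### A.2 The upper bound under (C5)

In this subsection $P\in\mathcal P_1$, $n$ is large, and constants depend only on $(\alpha,\beta,d,B_0,A)$. Inequality (4) also holds for the left limits of $F$. It gives $F(f_k(x)\mid x)=\tau_k$ and then $1-\alpha\le AL+AL^2$. Thus $L$ and $\bar p$ lie between positive constants, and $g_k$ is bounded.

The first lemma rests on a Bahadur representation, as in Chaudhuri (1991).

**Lemma A.1.** *Uniformly in $x$, $|\mathbb E\tilde f_k(x)-f_k(x)|\le C\delta_J$ and $\mathbb E|\tilde f_k(x)-f_k(x)|^4\le CN^{-2}$.*

**Proof.** Fix $R\in\mathcal R_J$. The rescaled Taylor coefficients $\vartheta^*$ of $f_k$ satisfy $|\vartheta^*|_\infty\le B_0$ and $|f_k-\psi^\top\vartheta^*|\le C\delta_J$ on $R$. A subgradient of the normalized loss at $\vartheta^*+t$ is
$$\Psi(t)=\frac{2^{Jd}}m\sum_{i\in\mathcal I_1}1_R(X_i)\psi(X_i)\big[1\{Y_i\le\psi(X_i)^\top(\vartheta^*+t)\}-\tau_k\big].$$
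By (4), $\mathbb E\Psi(t)=\Sigma t+O(\delta_J+|t|^2)$, where $\Sigma=2^{Jd}\int_R\psi\psi^\top p_k\,d\nu$. The eigenvalues of $\Sigma$ lie between positive constants.

Put $\Psi^\circ=\Psi-\mathbb E\Psi$, $\xi=-\Sigma^{-1}\Psi^\circ(0)$ and $t_0=N^{-2/5}$. The vector $\xi$ is a sum of independent centered terms of size $O(1/N)$ and total variance $O(1/N)$. Hence $\mathbb E|\xi|^4\le CN^{-2}$, and Bernstein's inequality gives $\mathbb P(|\xi|>t_0)\le Ce^{-cN^{1/5}}$.

Take a $1/N$-net of the ball $\{|t|\le2t_0\}$ with polynomially many points in $N$. For a net point $t'$, the coordinates of $\Psi^\circ(t')-\Psi^\circ(0)$ have variance $O(t_0/N)$ by (4). Bernstein's inequality gives
$$\mathbb P\{|\Psi^\circ(t')-\Psi^\circ(0)|>N^{-3/5}\}\le Ce^{-cN^{1/5}} .$$
For $|t-t'|\le1/N$,
$$|\Psi(t)-\Psi(t')|\le\frac CN\,\#\big\{i\in\mathcal I_1:X_i\in R,\ |Y_i-\psi(X_i)^\top(\vartheta^*+t')|\le C/N\big\}.$$
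By (4), this binomial count has mean $O(1+Nt_0^2)=O(N^{1/5})$. It exceeds $N^{2/5}$ with probability at most $e^{-cN^{2/5}}$.

By a union bound and (2), outside an event of probability $O(N^{-2})$,
$$|\xi|\le t_0,\qquad\sup_{|t|\le2t_0}|\Psi(t)-\Sigma(t-\xi)|\le C\delta_J .$$
For a large constant $C'$, it follows that $(t-\xi)^\top\Psi(t)>0$ on the sphere $|t-\xi|=C'\delta_J$. This sphere lies in $\{|t|\le2t_0\}$, and its points are feasible. Convexity then gives $|\tilde\vartheta-\vartheta^*-\xi|\le C'\delta_J$.

On the exceptional event $\tilde\vartheta$ is bounded, and that event contributes $O(1/N)$ to $\mathbb E|\xi|$. Both claims now follow from $\mathbb E\xi=0$ and the fourth moment bound. ∎

The next lemma is a heteroscedastic counterpart of the expansion in Das et al. (2026).

**Lemma A.2.** *Fix $a_1,a_2\in L^2(\nu)$. Put $e_k=\sigma_k(a_k-f_k)$ and $\|e\|^2=\|e_1\|^2+\|e_2\|^2$. Truncate $a_1,a_2$ to $[-B_0-1,B_0+1]$ and calibrate them as in Section 3.1. Then $\mathbb EQ^2\le C(\|e\|^2+n^{-1})$, and the resulting interval satisfies*
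$$\Delta_P\le\frac1{\bar p\|L\|}\sum_k\langle g_k,e_k\rangle+C(\|e\|^2+n^{-1}).$$

**Proof.** Truncation does not increase $|e_k|$, and it changes $e_k$ by at most $e_k^2$. So we may assume that the $a_k$ are already truncated. Then $e_k$ and $Q$ are bounded.

The distribution function of the score is
$$\Gamma(q)=\int\big[F(f_2+e_2+q\mid x)-F((f_1-e_1-q)-\mid x)\big]_+\,d\nu(x).$$
The bracket is at least $-1$. By (4), it is negative only where $\sum_k(e_k+q)^2\ge c$. Hence
$$\Gamma(q)=1-\alpha+\bar pq+\sum_k\langle p_k,e_k\rangle+O(q^2+\|e\|^2), \tag{5}$$
and the same expansion holds for $\Gamma(q-)$.

Generate the scores by the quantile transform. Then $\Gamma(Q-)\le1-\alpha+U\le\Gamma(Q)$, where $1-\alpha+U$ is the corresponding uniform order statistic. Its beta distribution gives $|\mathbb EU|+\mathbb EU^2\le C/n$.

Choose a constant $q_0>0$ so small that the $O(q^2)$ term in (5) is at most $\bar p|q|/2$ for $|q|\le q_0$. Monotonicity of $\Gamma$ gives $\min(|Q|,q_0)\le C(|U|+\|e\|)$. Since $Q$ is bounded, this proves the bound on $\mathbb EQ^2$. Evaluating (5) at $Q$ then yields
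$$\mathbb EQ=-\bar p^{-1}\sum_k\langle p_k,e_k\rangle+O(\|e\|^2+n^{-1}).$$

The length of the interval is $(L+v)_+$, where $v=e_1+e_2+2Q$. Take expectations in
$$\|L+v\|\le\|L\|+\frac{\langle L,v\rangle}{\|L\|}+\frac{\|v\|^2}{2\|L\|}$$
and substitute the expression for $\mathbb EQ$. ∎

**Lemma A.3.** *Let $\theta_{kj}=\int\phi_jg_k\,d\nu$. For $J\le j\le K$,*
$$|\mathbb E\hat\theta_{kj}-\theta_{kj}|\le Cb_j,\qquad\mathbb E|\hat\theta_{kj}-\theta_{kj}|^2\le C\{b_j^2+(N_jb_j)^{-1}\}.$$

**Proof.** Let $w=|\tilde f_1-f_1|+|\tilde f_2-f_2|$. By (4),
$$\mathbb E(D_{kj}\mid X=x,\mathcal I_1)=p_k(x)+O\{b_j+w(x)^2/b_j\}.$$
Also $\tilde L$ is bounded, and $|\tilde L-L|\le w\le b_j+w^2/b_j$. Since $Z$ and $Z'$ are independent,
$$\mathbb E(G_{kj}\mid X=x,\mathcal I_1)=g_k(x)+O\big\{b_j+(w(x)^2+\|w\|^2)/b_j\big\}.$$
Bessel's inequality gives $\sum_j|\int\phi_jv\,d\nu|^2\le A\|v\|^2$ for every $v$. By Lemma A.1 and $b_j\ge N^{-1/2}$,
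$$\mathbb E\big|\mathbb E(\hat\theta_{kj}\mid\mathcal I_1)-\theta_{kj}\big|^2\le C(b_j^2+N^{-2}b_j^{-2})\le Cb_j^2 .$$

The expected trace of the conditional covariance of $\hat\theta_{kj}$ is at most $C2^{jd}m^{-1}\mathbb EG_{kj}^2$. Finally, $\mathbb EG_{kj}^2\le Cb_j^{-1}\mathbb E(D_{1j}+D_{2j})\le C/b_j$, because $N^{-1/2}\le b_j\le1$. ∎

**Lemma A.4.** *There is $f_k^\circ\in V_K$ with $\|f_k^\circ-f_k\|\le C\delta_K$ and $|\langle g_k,f_k^\circ-f_k\rangle|\le C\delta_K^{3/2}$.*

**Proof.** Let $t=\delta_K^{1/2}$. By (4), for a large constant $C'$, the two values $F(f_k+t/p_k\pm C't^2\mid x)$ lie strictly on opposite sides of $\tau_k+t$. Hence $f_{\tau_k+t}=f_k+t/p_k+O(t^2)$, and
$$g_k/p_k=\bar pL\,(f_{\tau_k+t}-f_k)/t-2\bar L+O(t).$$
On each cube of $\mathcal R_K$, replace $L$, $f_{\tau_k+t}$ and $f_k$ by their Taylor polynomials. By (C3), the right side changes by $O(\delta_K/t)=O(t)$. So $g_k/p_k$ is uniformly within $Ct$ of an element of $V_K$.

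Let $\Pi$ be the orthogonal projection onto $V_K$ in $L^2(p_k\,d\nu)$, and put $f_k^\circ=\Pi f_k$. Then $\|f_k^\circ-f_k\|\le C\delta_K$, and
$$\langle g_k,f_k-f_k^\circ\rangle=\int\{(I-\Pi)(g_k/p_k)\}\,\{(I-\Pi)f_k\}\,p_k\,d\nu=O(t\delta_K).\qquad∎$$

**Proof of Theorem 4.2.** Expand $\sigma_k(\mathbb E\tilde f_k-f_k^\circ)=\sum_{j=J}^K\phi_j^\top c_{kj}$. Lemmas A.1 and A.4 give $|c_{kJ}|\le C\delta_J$. For $j>J$ we have $\mathbb E\tilde f_k\in V_{j-1}$. So $|c_{kj}|$ is at most the Lebesgue $L^2$ distance from $f_k^\circ$ to $V_{j-1}$, which is $O(\delta_j)$. Consequently,
$$\langle g_k,\sigma_k(\mathbb E\tilde f_k-f_k)\rangle\le C\delta_K^{3/2}+C\sum_j\delta_j|\theta_{kj}| .$$
By Lemma A.3 and $\eta_jb_j=\delta_j$,
$$\langle g_k,\mathbb Eu_k\rangle=\sum_j\eta_j\theta_{kj}^\top\mathbb E\hat\theta_{kj}\ge\sum_j\big(\eta_j|\theta_{kj}|^2-C\delta_j|\theta_{kj}|\big).$$

Put $e_k=\sigma_k(\tilde f_k-f_k)-u_k$. Subtract the last two displays, and use Young's inequality with $\delta_j^2/\eta_j=\delta_jb_j$. This gives
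$$\mathbb E\langle g_k,e_k\rangle\le C\delta_K^{3/2}+C\sum_j\delta_jb_j-\frac12\sum_j\eta_j|\theta_{kj}|^2. \tag{6}$$
Orthogonality, Lemmas A.1 and A.3, and $\sum_j\delta_j^2\le C/N$ give
$$\mathbb E\|e_k\|^2\le\frac CN+C\sum_j\frac{\delta_j^2}{N_jb_j^3}+C\sum_j\eta_j^2|\theta_{kj}|^2. \tag{7}$$

Apply Lemma A.2 conditionally on $\mathcal I_1$ and $\mathcal I_2$. We have $\eta_j\le\delta_j^{3/4}N_j^{1/4}\le CN^{-1/5}$. Hence, for large $n$, the negative term in (6) absorbs the last term in (7). The definition of $b_j$ and the bound $\sum_j\delta_jN^{-1/2}\le C/N$ now yield
$$\Delta_P(\hat C_{\rm g})\le C\Big(N^{-1}+\delta_K^{3/2}+\sum_{j=J}^K\delta_j^{5/4}N_j^{-1/4}\Big).$$
The sum is geometric with ratio $2^{(d-5\beta)/4}$. By (2), its first term is of order $N^{-1}$ and its last is of order $\delta_K^{3/2}$. The larger of these is of order $r_n$, which proves the first claim.

Since $\sum_j|\theta_{kj}|^2\le C$, inequality (7) gives $\mathbb E\|e_k\|^2\le C(r_n\log n+N^{-2/5})\le CN^{-2/5}$. Lemma A.2 gives the same bound for $\mathbb EQ^2$. Truncation and the midpoint rule are projections onto convex sets containing $(f_1(x),f_2(x))$, so they do not increase the error. This proves the second claim. ∎

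### A.3 The lower bound under (C5)

We use a hypercube of alternatives, as in Assouad's method. The perturbation raises the density where it moves the upper quantile outward, and lowers the density where it moves the quantile inward. This shortens the oracle on average. A procedure can obtain the same gain only by learning the signs.

Put $B=B_0/2$ and $p_*=3/(10B)$. Let $F_0$ have density $p(y)=p_*(2-y^2/B^2)$ on $[-B,B]$. Let $q=F_0^{-1}(\tau_2)$, $\ell=\min(q,B-q)/4$ and $I=[q-2\ell,q+2\ell]$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(-1/2,1/2)^d$.

Given a level $j$ and signs $\omega\in\{-1,1\}^{\mathcal R_j}$, let $P_\omega$ have uniform design and
$$F(y\mid x)=F_0(y)+S_\omega(x)W(y),\qquad S_\omega(x)=\sum_{R\in\mathcal R_j}\omega_R\,\chi(2^j(x-x_R)).$$
Here $W$ is smooth and supported in $I$. For some $\delta\in(0,1]$, $b>0$ and fixed constants $C_i$, we require
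$$\begin{gathered}|W|\le3\delta,\qquad|W'|\le p_*/2,\qquad|W^{(i)}|\le C_i\delta^{1-i}\quad(i\ge2),\\ W(y)=-\delta+b(y-q)\quad\text{for }|y-q|\le3\delta/p_* .\end{gathered}\tag{8}$$

**Lemma A.5.** *There are $c_0,c,C>0$, depending only on $\alpha,\beta,d,B_0$ and the $C_i$, with the following property. If (8) holds and $\delta\le c_0\delta_j$, then every $P_\omega$ satisfies (C2)–(C4). Moreover, with $\iota=N_j\|W'\|_2^2$, every procedure valid on $\{P_\omega\}$ satisfies*
$$\max_\omega\Delta_{P_\omega}(\hat C)\ge c\,\delta b-C\delta^2-C\min\big\{\|W'\|_\infty^2\,\iota,\ \|W'\|_1\sqrt\iota\big\}.$$

**Proof.** *The conditions.* The conditional density is at least $p_*/2$ on its support $[-B,B]$, which gives (C4).

Let $y_\tau=F_0^{-1}(\tau)$. Then $f_\tau(x)=y_\tau+\delta z_\tau(S_\omega(x))$, where $z=z_\tau(t)$ solves
$$\delta^{-1}\{F_0(y_\tau+\delta z)-\tau+tW(y_\tau+\delta z)\}=0,\qquad y_\tau+\delta z\in(-B,B).$$
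For $|t|\le1$, the $z$-derivative of the left side is at least $p_*/2$. By (8), its partial derivatives of orders $1,\dots,s+1$ are bounded uniformly in $\tau$ and $\delta$. Implicit differentiation and $z_\tau(0)=0$ show that $z_\tau$ and its first $s+1$ derivatives are uniformly bounded.

Hence the derivatives of $f_\tau-y_\tau$ of order $i\le s+1$ are $O(\delta2^{ji})$. Its Hölder norm is therefore at most $C\delta2^{j\beta}\le Cc_0$. This gives (C3) when $c_0$ is small.

*The oracle length.* The lower quantile is $-q$. Write the upper one as $q+\zeta(S_\omega(x))$. Since $|W|\le3\delta$, we have $|\zeta|\le3\delta/p_*$. The second line of (8) and $b\le p_*/2$ give
$$\zeta(t)=\frac{t\delta}{p(q)+tb}+O(\delta^2),\qquad\frac{\zeta(t)+\zeta(-t)}2\le-\frac{t^2\delta b}{p(q)^2}+C\delta^2 .$$
Also $\|L\|\le2q+\int\zeta(S_\omega(x))\,dx+C\delta^2$. From now on let $\omega$ be uniformly distributed. Then
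$$\mathbb E\|L\|\le2q-c\,\delta b+C\delta^2. \tag{9}$$

*The posterior mean.* Let $\hat S(x)=\mathbb E\{S_\omega(x)\mid\text{sample}\}$, so that $\mathbb E\hat S(x)=0$. For $x\in R$, let $\mathbb P_\pm$ be the laws of the sample when $\omega_R=\pm1$ and the other signs are fixed. By Jensen's inequality, $\mathbb E\hat S(x)^2$ is at most the average over the other signs of
$$\int\frac{(d\mathbb P_+-d\mathbb P_-)^2}{2(d\mathbb P_++d\mathbb P_-)}\le\int\big(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-}\big)^2\le Cn2^{-jd}\|W'\|_2^2=C\iota .$$
The last inequality uses subadditivity of squared Hellinger distance over independent observations.

*The length of the procedure.* We may assume that its expected length is finite. Put $\lambda=1/p(q)$. By validity, and by conditioning on the sample and the auxiliary randomness,
$$\begin{aligned}\mathbb E\big\|\,|\hat C|\,\big\|&\ge\mathbb E\int|\hat C(x)|\,dx\\&\ge\lambda(1-\alpha)+\mathbb E\int\!\!\int_{\hat C(x)}\{1-\lambda p(y)-\lambda\hat S(x)W'(y)\}\,dy\,dx\\&\ge\lambda(1-\alpha)-\mathbb E\int\Phi(\hat S(x))\,dx,\end{aligned}$$
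where $\Phi(t)=\lambda\int\{p(y)-p(q)+tW'(y)\}_+\,dy$. Note that $\Phi(0)=\lambda(1-\alpha)-2q$.

Use $(u+v)_+\le u_++v1\{u>0\}+|v|1\{|u|\le|v|\}$, together with $|p(y)-p(q)|\ge c|y-q|$ on $I$. We obtain
$$\Phi(t)\le\Phi(0)+t\lambda W(q)+C\min\{t^2\|W'\|_\infty^2,\ |t|\,\|W'\|_1\}.$$
The linear term has mean zero at $t=\hat S(x)$. Therefore
$$\mathbb E\big\|\,|\hat C|\,\big\|\ge2q-C\min\{\|W'\|_\infty^2\,\iota,\ \|W'\|_1\sqrt\iota\}.$$
Subtract (9). ∎

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Proof of Theorem 4.3.** Take
$$W(y)=-\delta\,\varphi\Big(\frac{y-q}\ell\Big)+b(y-q)\,\varphi\Big(\frac{y-q}b\Big).$$
Suppose that $b^2\le\delta$, and that $b$ and $\delta/b$ are small. Then (8) holds with constants $C_i$ depending only on $(\alpha,B_0)$, and
$$\|W'\|_\infty\le Cb,\qquad\|W'\|_2^2\le C(\delta^2+b^3),\qquad\|W''\|_\infty\le C .$$
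The conditional densities are thus bounded above and below and uniformly Lipschitz on $[-B,B]$. Both quantiles stay at distance at least $\ell$ from $\pm B$. So (C5) holds with a constant $A_0(\alpha,B_0)$.

Let $j\in\{J,K\}$, $\delta=c_0\delta_j$ and $b=\varepsilon(\delta/N_j)^{1/4}$, where $\varepsilon\le1$ is a small constant. Since $\delta_jN_j\ge1$, we have $b^2\le\delta$ when $\varepsilon^4\le c_0$. By (2), $\delta_j^3N_j\to0$ and $\delta_j^5N_j^3\le C$. Hence $\delta/b\to0$ and $\delta^2\le C\varepsilon^{-3}b^3$. It follows that
$$\|W'\|_\infty^2\,\iota\le C\varepsilon^{-3}N_jb^5=C\varepsilon\,\delta b .$$
For small $\varepsilon$ and large $n$, Lemma A.5 gives a lower bound of order $\delta b\asymp\delta_j^{5/4}N_j^{-1/4}$. This is of order $N^{-1}$ for $j=J$ and of order $\delta_K^{3/2}$ for $j=K$. ∎

### A.4 The rate without (C5)

**Proof of Theorem 4.4(i).** Constants here depend only on $(\alpha,\beta,B_0)$. Put $\varrho=d^\beta\bar r_n(\log n)^{1\{d=\beta\}}$. Summing geometric series gives
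$$\epsilon_K+M_0+\sum_{j=0}^K\sqrt{\epsilon_j\mu_j}\le C\varrho. \tag{10}$$
The constant is uniform in $d$, because $|d-\beta|$ is bounded below over the integers $d\ne\beta$. If $M_0>\alpha/2$, then $\Delta_P\le2B_0\le C\varrho$. So assume $M_0\le\alpha/2$.

*The value of the linear program.* For $t\ge0$, let $\hat\alpha(t)$ be the fraction of observations outside $[f_1-t,f_2+t]$. This step function is nonincreasing and right-continuous, and $\hat\alpha(2B_0)=0$.

For $t\le2B_0$, the pair $a^t=(f_1-t,f_2+t)$ belongs to $\mathcal A$. By Lemma 3.1,
$$L_{a^t}\le L+2t+2\epsilon_K,\qquad\sum_jP_nO_j(a^t)\le\hat\alpha(t),$$
$$P_nO_j(a^t)\le\hat\alpha(t)-\hat\alpha(t+\epsilon_{j-1})\qquad(j\ge1).$$
In particular $M(a^{2B_0})=M_0$, so (3) is feasible.

Let $v^*$ be its value. By linear programming duality, there is $\lambda\ge0$ such that
$$v^*\le\|L_a\|_n+\lambda\{M(a)-\alpha\}\qquad\text{for all }a .$$
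Taking $a=a^{2B_0}$ gives $0\le6B_0-\lambda\alpha/2$, so $\lambda\le C$.

Now let $t$ minimize $2t+\lambda\hat\alpha(t)$ over $[0,\infty)$. Then $t\le2B_0$, and
$$2t+\lambda\hat\alpha(t)\le\lambda\hat\alpha(0),\qquad\lambda P_nO_j(a^t)\le2\epsilon_{j-1}\quad(j\ge1).$$
Expand the squares in $M(a^t)$. After multiplication by $\lambda$, the $j$th cross term is at most $C\sqrt{\epsilon_j\mu_j}$. For $j=0$ this follows from $\epsilon_0\ge1$. By (10),
$$v^*\le\|L\|_n+C\{\hat\alpha(0)-\alpha\}_++C\varrho .$$
The variable $\hat\alpha(0)$ is a binomial proportion with mean at most $\alpha$, and $\mathbb E\|L\|_n\le\|L\|$. Hence $\mathbb Ev^*\le\|L\|+C\varrho$.

*From empirical to population length.* Put $L_{a,j}=\min_{a'\sim_ja}L_{a'}$ pointwise, $L_{a,-1}=0$, and $w_{a,j}=L_{a,j}^2-L_{a,j-1}^2$. Then $L_a^2=\sum_{j=0}^Kw_{a,j}$, and $w_{a,j}$ depends only on the level-$j$ class of $a$. Lemma 3.1 and $L_a\le6B_0$ give
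$$0\le w_{a,j}\le C\min(\epsilon_j,1)L_a\le C\sqrt{\epsilon_j}\,L_a .$$

For $w\ge0$, Chernoff's method with $e^{-u}\le1-u+u^2/2$ gives $\mathbb P(Pw-P_nw>t\|w\|)\le e^{-nt^2/2}$. By a union bound,
$$T_j'=\max_a\,(Pw_{a,j}-P_nw_{a,j})_+/\|w_{a,j}\|\qquad(0/0=0)$$
satisfies $\mathbb ET_j'\le C\sqrt{\mu_j}$. For every $a$,
$$\|L_a\|^2-\|L_a\|_n^2\le C\|L_a\|\sum_j\sqrt{\epsilon_j}\,T_j' .$$
Therefore $\|L_a\|\le\|L_a\|_n+C\sum_j\sqrt{\epsilon_j}\,T_j'$. By (10), $\mathbb E\|L_{\hat a}\|\le\mathbb Ev^*+C\varrho\le\|L\|+C\varrho$. ∎

**Proof of Theorem 4.4(ii).** *The term $n^{-\beta/(\beta+d)}$.* Apply Lemma A.5 with $j=K$, $\delta=\varepsilon\delta_K$ and
$$W(y)=\{-\delta+b(y-q)\}\,\varphi\{b(y-q)/\delta\}.$$
For a small fixed $b$ and large $n$, condition (8) holds. Also $\|W'\|_1+\|W'\|_2^2\le C\delta$, so $\iota\le C\varepsilon$. The lower bound is at least $\delta(cb-C\delta-C\sqrt\varepsilon)$. For a small fixed $\varepsilon$, this is of order $\delta_K$.

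*The term $n^{-1/2}$.* For $0\le t\le(1-2\alpha)/4$, put $\alpha_t=\alpha+t$. Under $P^{(t)}$, let $X$ be uniform and independent of $Y$. Let $Y$ have density $(1-\alpha_t)/(2B)$ on $[-B,B]$ and $\alpha_t/(2B)$ on $\{B<|y|\le2B\}$. Conditions (C2)–(C4) hold, and the oracle length is $2B(1+t/\alpha_t)$.

Define two statistics with values in $[0,1]$:
$$u=\frac1{2B}\int\big|\hat C(x)\cap\{B<|y|\le2B\}\big|\,dx,\qquad v=\frac1{2B}\int\big|[-B,B]\setminus\hat C(x)\big|\,dx .$$
Validity under $P^{(t)}$ says that $\alpha_t\mathbb E_tu\ge t+(1-\alpha_t)\mathbb E_tv$. The mean length of $\hat C$ is at least $2B(1+u-v)$, and $\alpha_t$ is bounded away from $1/2$. Hence
$$\mathbb E_tu\ge t,\qquad\Delta_{P^{(t)}}(\hat C)\ge2B(c\,\mathbb E_tu-t/\alpha). \tag{11}$$
Let $\bar\Delta=\sup_t\Delta_{P^{(t)}}(\hat C)$. Then $\bar\Delta\ge0$ and $\mathbb E_tu\le C(\bar\Delta+t)$ for all $t$.

Now take $t=n^{-1/2}$. Let $\Lambda$ be the likelihood ratio of the sample under $P^{(t)}$ relative to $P^{(0)}$. For each fixed $k$, $\mathbb E_0\Lambda^k=\{1+O(t^2)\}^n$ is bounded. Moreover, $\Lambda^2/\mathbb E_0\Lambda^2$ is the likelihood ratio of $P^{(t')}$, where
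$$\alpha_{t'}=\frac{\alpha_t^2/\alpha}{1+t^2/\{\alpha(1-\alpha)\}},\qquad\text{so that}\quad t'=2t+O(t^2).$$
By (11) and the Cauchy–Schwarz inequality,
$$t^2\le(\mathbb E_0u\Lambda)^2\le(\mathbb E_0u)(\mathbb E_0u\Lambda^2)\le C(\mathbb E_0u)(\mathbb E_{t'}u)\le C\bar\Delta(\bar\Delta+t).$$
Thus $\bar\Delta\ge ct$. ∎

**Proof of Corollary 4.5.** Keep the notation of the last proof and take $P=P^{(0)}$. Since $0\le u\le1$, Hölder's inequality gives, for every fixed $k\ge2$,
$$n^{-1/2}\le\mathbb E_0u\Lambda\le(\mathbb E_0\Lambda^k)^{1/k}(\mathbb E_0u)^{1-1/k}.$$
By (11) at $t=0$, $\Delta_P(\hat C)\ge c_kn^{-k/(2k-2)}$. Take $k$ large. The interval of Tang et al. (2022) is a split conformal interval and hence valid, and $\beta/(\beta+d)>1/2$ when $\beta>d$. ∎
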